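\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Complete Identification from Stationary Covariance in Linear SDEs\\ with Latent Processes of Unknown Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear stochastic differential equations (SDEs) describe causal systems with feedback, and are often observed only through samples from their stationary distribution. When some variables are latent, existing criteria for identifying a causal effect from such data are only sufficient. We give a necessary and sufficient criterion for every directed graph, under the convention that the dimension of the latent variables is unrestricted. Generically, a direct or total effect is identifiable exactly when it is determined by the entries of the Lyapunov equation that contain no latent term. We then show that the generic rank of every covariance block is a matching number. This gives an exact graphical criterion for instrumental variables, in which bottlenecks play no role, although they make the error of every estimator exponentially large. For general graphs, identifiability of a direct effect can be decided in randomized polynomial time and is equivalent to symbolic determinant identity testing.
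\end{abstract}

\section{Introduction}

Many dynamical systems can be measured only once. A cell, for example, is destroyed when its proteins are assayed, so the data are independent snapshots of a process in equilibrium. Stationary linear SDEs are a standard causal model for such data \citep{fitch,vh}. The drift matrix holds the direct effects, its zero pattern is a directed graph that may contain cycles, and the Lyapunov equation ties it to the covariance of a snapshot.

If every variable is observed, this equation is linear in the drift, and identifiability is a rank condition \citep{dettling}. Latent variables make the problem nonlinear, because unknown coefficients multiply unknown covariances. \citet{gs} recently showed that instrumental variables can nevertheless identify direct effects, however many latent parents the outcome has. When instruments act through intermediate vertices, their graphical condition asks for vertex-disjoint paths. They observed numerically that this condition is not necessary, and that recovery deteriorates as the intermediate layer narrows. The exact condition and the statistical behavior were left open. Behind both lies a more basic question: which effects can be identified at all, by any method?

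We answer this question for arbitrary graphs. Latent vertices may be confounders, mediators or parts of feedback loops, and directed 2-cycles are allowed. As in nonparametric causal inference, we place no bound on the state space of a latent vertex: it stands for a process of unknown finite dimension. Our contributions are as follows.
\begin{itemize}
\item We determine the set of effects compatible with a generic observed covariance. Near the truth it is an explicit affine space (Theorem~\ref{thm:main}). This gives complete criteria for direct and total effects (Corollaries~\ref{cor:direct} and~\ref{cor:total}). The same criteria characterize generic identifiability in the usual sense once each latent vertex has dimension $2d+1$, where $d$ is the number of vertices.
\item We compute the generic rank of every submatrix of the stationary covariance (Theorem~\ref{thm:rank}), and deduce a necessary and sufficient matching condition for instrumental variables (Theorem~\ref{thm:iv}).
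\item We show that if the instruments reach $r$ parents of the outcome through $q$ vertices, the asymptotic risk of every estimator is exponential in $r/q$ (Theorem~\ref{thm:cost}).
\item We show that deciding identifiability of a direct effect is polynomial-time equivalent to Edmonds' problem (Theorem~\ref{thm:edmonds}). An efficient graphical test for all graphs would therefore derandomize that problem.
\end{itemize}

\section{Related Work}

\paragraph{Fully observed stationary SDEs.}
\citet{dettling} characterized global identifiability of the drift and gave a rank test for generic identifiability. \citet{gs} found graphical conditions under which that test succeeds despite 2-cycles. \citet{amendola} studied identifiability of the graph, and \citet{recke} used higher cumulants of non-Gaussian noise. \citet{boege} characterized conditional independence, that is, the vanishing of almost-principal minors of the covariance. Theorem~\ref{thm:rank} extends their result for linear SDEs to all minors. It is the counterpart of trek separation in structural equation models \citep{std}.

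\paragraph{Partially observed stationary SDEs.}
Our starting point is the projection of \citet[Section~2.3]{vh}. They showed that the observed covariance solves a Lyapunov equation with extra noise terms in positions that can be read from the graph. That inclusion is the easy half of Theorem~\ref{thm:main}; we prove its converse. The instrumental equations of \citet{gs} are among the equations without extra terms. \citet{sign} studied identification of signs. \citet{pennig} developed instrumental variables for SDEs with vector-valued confounders, and proved identification from trajectories under a controllability condition.

\paragraph{Completeness results in other models.}
For acyclic nonparametric models with unrestricted latent variables, a complete identification algorithm is known \citep{sp}. For linear structural equation models, the half-trek criterion is sufficient but not necessary \citep{foygel}. Our argument is closest in spirit to that of \citet{evans}, who used tangent vectors to show that the known equality constraints on margins of discrete Bayesian networks are complete. In control theory, \citet{georgiou} characterized the state covariances of a known linear system driven by arbitrary colored noise; see also \citet{zare}. Here the system is unknown, and the hidden dynamics must respect a graph.

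\section{Preliminaries}

\subsection{Stochastic differential equations}
Let $V$ be a set of $d$ vertices, and consider
\[
dX(t)=MX(t)\,dt+C^{1/2}\,dW(t),
\]
where $W$ is a standard Brownian motion and $C$ is a known positive definite diagonal matrix. Write $\mathcal L_M(S)=MS+SM^\top$. If the drift $M=(m_{ij})$ is stable, then $\mathcal L_M$ is invertible. The stationary distribution is then a centered Gaussian, whose covariance $\Sigma=\Sigma(M)$ solves
\begin{equation}\label{eq:lyap}
\mathcal L_M(\Sigma)+C=0 .
\end{equation}

\subsection{Graphical Representation}
Let $G=(V,E)$ be a directed graph containing all self-loops. A matrix $M$ is \emph{supported on $G$} if $m_{ij}=0$ whenever $j\to i\notin E$. The sets $\Pa(i)$, $\An(i)$ and $\De(i)$ of parents, ancestors and descendants all contain $i$. A \emph{root} has no parent but itself. We write $i\sim j$ if $\An(i)\cap\An(j)\ne\emptyset$, that is, if a trek joins $i$ and $j$.

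Let $\mathcal T$ be the space of symmetric matrices $S$ with $S_{ij}=0$ whenever $i\not\sim j$. If $k\to i$ and $k\sim j$, then $i\sim j$. Hence $\mathcal L_M$ maps $\mathcal T$ into itself, and so does its inverse. In particular $\Sigma\in\mathcal T$.

A statement holds for \emph{generic} $M$ if it holds for all stable $M$ supported on $G$ outside a proper algebraic subset.

\subsection{Problem Formulation}
Partition $V=O\cup L$ into observed and latent vertices.

\begin{definition}[Expansion]
The graph $G^N$ is obtained by replacing every latent vertex with $N$ copies. It has an edge $a\to b$ whenever $G$ has an edge from the original of $a$ to the original of $b$. Copies inherit the diffusion coefficient of their original.
\end{definition}

Thus $G^1=G$, and $G^N$ describes the same causal structure with $N$-dimensional latent processes. Smaller dimensions are included, since copies can be disconnected. Ancestry and the relation $\sim$ hold between vertices of $G^N$ exactly when they hold between their originals. Our results apply to every graph, so the true graph may itself be an expansion.

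We call $M$ \emph{admissible} on a graph if it is supported on that graph, is stable, and has an invertible latent block $M_{LL}$. The causal quantities of interest are functions of
\[
A=M_{OO}\qquad\text{and}\qquad K=-M_{OL}M_{LL}^{-1}M_{LO}.
\]
The entries of $A$ are the direct effects, and $K$ is the equilibrium gain through latent mediators. Adding a unit constant to the drift of $X_x$ moves the stationary mean of $X_y$ by the \emph{total effect}
\[
\tau_{yx}=-(M^{-1})_{yx}=-\big((A+K)^{-1}\big)_{yx}.
\]
The mean response to clamping observed variables is likewise a rational function of $A+K$.

\begin{definition}[Identifiability]
The \emph{identified set} $\mathcal I(M)$ consists of the pairs $(A',K')$ of all admissible $M'$, on any expansion of $G$, with $\Sigma(M')_{OO}=\Sigma(M)_{OO}$. A rational function $\theta(A,K)$ is \emph{identifiable} if, for generic $M$, it is constant on $\mathcal I(M)$ wherever it is defined. It is \emph{identifiable in fixed dimension} if this holds when $M'$ is restricted to $G$ itself.
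\end{definition}

The second notion is generic identifiability in the usual sense. The instrumental results of \citet{gs} establish the first, since they do not use the number of latent variables.

\paragraph{Proofs.} Every proof that is only sketched in the main text is given in full in the Appendix.

\section{Complete Identification under Partial Observability}

We first single out the entries of \eqref{eq:lyap} that latent variables cannot affect. We then show that they carry all the identifying information.

\subsection{Clean Equations}
A pair $\{i,j\}\subseteq O$, possibly with $i=j$, is \emph{confounded} if $i$ has a latent parent $u$ with $u\sim j$, or the same holds with $i$ and $j$ exchanged. Otherwise it is \emph{clean}. Let $\mathcal D$ be the space of symmetric $O\times O$ matrices that vanish on clean pairs.

For $u\in L$, let $O_u$ be the set of $j\in O$ having a directed path to $u$ on which all other vertices are latent. Let $\mathcal K$ be the space of $O\times O$ matrices whose $(i,j)$-entry vanishes unless $j\in O_u$ for some latent parent $u$ of $i$. Let $\mathcal A$ be the space of matrices supported on the induced graph $G[O]$. The spaces $\mathcal A$, $\mathcal D$ and $\mathcal K$ are the same for all expansions of $G$.

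The $(O,O)$-block of \eqref{eq:lyap} reads
\begin{equation}\label{eq:marg}
\mathcal L_A(\Sigma_{OO})+C_{OO}+\Omega=0,\qquad \Omega:=M_{OL}\Sigma_{LO}+\Sigma_{OL}M_{OL}^\top .
\end{equation}
Since $\Sigma\in\mathcal T$, we have $\Omega\in\mathcal D$ \citep{vh}. Thus $A$ belongs to the affine space
\[
\mathcal S=\{A'\in\mathcal A:\ \mathcal L_{A'}(\Sigma_{OO})+C_{OO}\in\mathcal D\},
\]
which depends only on the observed covariance. For $\Delta=(\delta_{ij})\in\mathcal A$, we have $A+\Delta\in\mathcal S$ exactly when
\begin{equation}\label{eq:clean}
\sum_{p\in\Pa(i)\cap O}\delta_{ip}\Sigma_{pj}+\sum_{p\in\Pa(j)\cap O}\delta_{jp}\Sigma_{pi}=0\qquad\text{for every clean pair }\{i,j\}.
\end{equation}
If $i\not\sim j$, all coefficients of this equation vanish. We write $J(\Sigma)$ for the coefficient matrix of the system \eqref{eq:clean}.

\subsection{Completeness of the Clean Equations}

\begin{theorem}[Completeness]\label{thm:main}
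Let $G$ be any directed graph with all self-loops, let $O\subseteq V$, and let $N\ge 2d+1$.
\begin{enumerate}
\item[(i)] For every admissible $M$, we have $\mathcal I(M)\subseteq\mathcal S\times\mathcal K$.
\item[(ii)] For generic $M$, the set $\mathcal I(M)$ contains a neighborhood of $(A,K)$ in $\mathcal S\times\mathcal K$, and drift matrices on $G^N$ suffice to realize it. Consequently, a rational function $\theta(A,K)$ is identifiable if and only if it is constant on $\mathcal S\times\mathcal K$ for generic $M$.
\item[(iii)] For the graph $G^N$, identifiability and identifiability in fixed dimension are equivalent.
\item[(iv)] The observed covariances arising from $G^N$ satisfy the same polynomial equations as the matrices $-\mathcal L_A^{-1}(C_{OO}+\Omega)$ with $A\in\mathcal A$ and $\Omega\in\mathcal D$.
\end{enumerate}
\end{theorem}

The main step is to show that the latent dynamics can move $\Omega$ and $K$ freely while $A$ is prescribed. Since $M_{LL}^{-1}$ is a polynomial in $M_{LL}$, we always have $K\in\mathcal K$. So on every expansion there is a rational map
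\[
\Phi(M)=(A,\Omega,K)\in\mathcal A\times\mathcal D\times\mathcal K .
\]

\begin{lemma}[Freedom of the latent terms]\label{lem:sub}
Let $N\ge2d+1$. For generic $M$ on $G$, there is an admissible $\widetilde M$ on $G^N$ such that $\Phi(\widetilde M)=\Phi(M)$, $\Sigma(\widetilde M)_{OO}=\Sigma(M)_{OO}$, and the derivative of $\Phi$ at $\widetilde M$ is surjective.
\end{lemma}

\begin{proof}[Proof sketch]
We add passive copies of each latent vertex $u$. They are driven by the original system but do not act on it, so they leave the observed covariance unchanged. Some are low-pass filters of $X_u$ with different rates. By Theorem~\ref{thm:rank} below, their covariances with the original system span every direction that the graph permits. Others relay a single observed variable through the latent subgraph. Switching on the edges from passive copies to $O$ then produces any first-order change of $\Omega$ and $K$.
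\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from \eqref{eq:marg} and $K\in\mathcal K$, applied on each expansion.

For (ii), take $M$ generic, so that Lemma~\ref{lem:sub} applies and $\mathcal L_A$ is invertible. Let $(A',K')\in\mathcal S\times\mathcal K$ be close to $(A,K)$, and put
\[
\Omega'=-\mathcal L_{A'}(\Sigma_{OO})-C_{OO}.
\]
This matrix lies in $\mathcal D$ and is close to $\Omega$. By the implicit function theorem, some admissible $M'$ close to $\widetilde M$ has $\Phi(M')=(A',\Omega',K')$. By \eqref{eq:marg}, both $\Sigma(M')_{OO}$ and $\Sigma_{OO}$ solve $\mathcal L_{A'}(S)=-C_{OO}-\Omega'$. As $\mathcal L_{A'}$ is invertible, they are equal. Thus $(A',K')\in\mathcal I(M)$. The statement about $\theta$ follows, because a rational function that is constant on an open subset of an affine space is constant on that space.

For (iii), Lemma~\ref{lem:sub} provides one point on $G^N$ at which the derivative of $\Phi$ is surjective. Since $\Phi$ is rational, the derivative is surjective at generic $M$ on $G^N$. The argument for (ii) then applies with $\widetilde M=M$, and produces matrices $M'$ on $G^N$ itself, arbitrarily close to $M$. So both notions are equivalent to constancy on $\mathcal S\times\mathcal K$.

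For (iv), we have $\Sigma_{OO}=-\mathcal L_A^{-1}(C_{OO}+\Omega)$ for generic $M$ on $G^N$, and the resulting pairs $(A,\Omega)$ cover an open subset of $\mathcal A\times\mathcal D$.
\end{proof}

\subsection{Direct and Total Effects}

\begin{corollary}[Direct effects]\label{cor:direct}
Let $x\to y$ be an edge between observed vertices. Then $m_{yx}$ is identifiable if and only if deleting the column of $\delta_{yx}$ lowers the generic rank of $J(\Sigma)$. In that case $m_{yx}$ is a rational function of $\Sigma_{OO}$. Otherwise, for generic $M$, a whole interval of values is compatible with $\Sigma_{OO}$.
\end{corollary}

\begin{proof}
The rank drops exactly when $\delta_{yx}=0$ for all solutions of \eqref{eq:clean}. Cramer's rule then gives the rational formula. The remaining claims follow from Theorem~\ref{thm:main}(ii).
\end{proof}

In particular, the finite ambiguities that occur in linear structural equation models \citep{foygel} cannot occur here.

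\begin{corollary}[Total effects]\label{cor:total}
Let $x,y\in O$. If $\De(x)\cap\An(y)$ contains a latent vertex, then $\tau_{yx}$ is not identifiable. Otherwise $\tau_{yx}=-(A^{-1})_{yx}$, and it is identifiable if and only if this function is generically constant on $\mathcal S$.
\end{corollary}

\begin{proof}
We have $\partial\tau_{yx}/\partial K_{ij}=\tau_{yi}\tau_{jx}$. By the Neumann series, $\tau_{ab}$ is generically nonzero if $b\in\An(a)$, and vanishes on $\mathcal A\times\mathcal K$ otherwise. So $\tau_{yx}$ depends on $K$ exactly when some free entry $K_{ij}$ has $j\in\De(x)$ and $i\in\An(y)$. This happens exactly when a directed walk from $x$ to $y$ visits $L$. Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

For example, the total effect in $x\to u\to y$ with $u$ latent is not identifiable, although there is no confounding, and no number of instruments for $x$ changes this. In a structural equation model, the same effect is a regression coefficient.

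\begin{remark}
If the diagonal matrix $C_{OO}$ is unknown, parts (i)--(iii) of Theorem~\ref{thm:main} hold after the diagonal equations are dropped from the definition of $\mathcal S$. Indeed, $(M,C_{OO})\mapsto(\Phi,C_{OO})$ still has a surjective derivative at $\widetilde M$, and $C_{OO}$ can be adjusted to absorb those equations.
\end{remark}

\section{Exact Conditions for Instrumental Variables}

We now turn the rank condition of Corollary~\ref{cor:direct} into a graphical one in the instrumental setting. We then ask how accurately the identified effects can be estimated.

\subsection{Generic Rank of Covariance Blocks}
Let $R,S\subseteq V$ be sets that may overlap. A \emph{trek matching} of size $k$ consists of distinct $r_1,\dots,r_k\in R$ and distinct $s_1,\dots,s_k\in S$ with $r_l\sim s_l$ for all $l$. The treks may intersect in any way. Let $\nu(R,S)$ be the largest size of a trek matching.

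\begin{theorem}[Graphical rank characterization]\label{thm:rank}
For every directed graph with all self-loops and all $R,S\subseteq V$, generically
\[
\rank\Sigma_{RS}=\nu(R,S).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Minors of $\Sigma$ are rational in $M$, so we may evaluate them at unstable matrices. We let the off-diagonal drift tend to zero while the eigenvalues of matched vertices approach a resonance $\lambda_i+\lambda_j=0$. The two rates can be balanced so that matched entries of $\Sigma$ tend to one and all other off-diagonal entries tend to zero. The limiting minor is nonzero.
\end{proof}

Taking $R=\{i\}\cup W$ and $S=\{j\}\cup W$ recovers Theorem~4.1 of \citet{boege}. If $Z$ is a set of roots, Theorem~\ref{thm:rank} says that $\Sigma_{PZ}$ has generic rank $|P|$ exactly when the vertices of $P$ have distinct ancestors in $Z$. This contains Theorems~4 and~5 of \citet{gs} and removes the disjointness requirement altogether.

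\subsection{The Matching Criterion}
Fix $y\in O$ with at least one latent parent, and let $P=\Pa(y)\cap O$. The \emph{instruments} of $y$ are
\[
Z_y=\{z\in O:\ z\sim y\text{ and }\{y,z\}\text{ is clean}\}.
\]
We have $y\in P$ and $y\notin Z_y$. Instruments need not be roots, and they may be parents of $y$.

\begin{theorem}[Identification from instruments]\label{thm:iv}
Let $x\in P$.
\begin{enumerate}
\item[(i)] If $m_{yx}$ is identifiable, then $\nu(P\setminus\{x\},Z_y)<\nu(P,Z_y)$.
\item[(ii)] If $\nu(P\setminus\{x\},Z)<\nu(P,Z)$ for a set $Z\subseteq Z_y$ whose rows of $A$ are identifiable, then $m_{yx}$ is identifiable.
\item[(iii)] Suppose that $\An(Z_y)$ is observed and induces a graph with generically identifiable drift. Then $m_{yx}$ is identifiable if and only if every maximum trek matching from $P$ to $Z_y$ matches $x\in P$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rank}, the inequality $\nu(P\setminus\{x\},Z)<\nu(P,Z)$ holds exactly when, generically, every $v\in\R^P$ with $v^\top\Sigma_{PZ}=0$ has $v_x=0$.

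For (i), let $v^\top\Sigma_{PZ_y}=0$. Then $\Delta=e_yv^\top$ solves \eqref{eq:clean}, since the only nontrivial equations involving row $y$ belong to pairs $\{y,z\}$ with $z\in Z_y$. Corollary~\ref{cor:direct} gives $v_x=0$.

For (ii), let $\Delta$ solve \eqref{eq:clean}. Its rows in $Z$ vanish by Corollary~\ref{cor:direct}. The equations for the pairs $\{y,z\}$ then give $\Delta_{yP}\Sigma_{PZ}=0$, so $\delta_{yx}=0$.

For (iii), the block of \eqref{eq:lyap} on the ancestral set $\An(Z_y)$ is the Lyapunov equation of the induced graph, as in Theorem~2 of \citet{gs}. It identifies the rows in $Z_y$, so (ii) applies with $Z=Z_y$.
\end{proof}

The hypothesis of (iii) holds if the instruments are roots. More generally, it holds if their ancestors are observed and form no 2-cycle \citep{dettling}. When the matching condition fails, no function of the observed distribution recovers $m_{yx}$.

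\begin{remark}\label{rem:one}
Let roots $z_1,\dots,z_k$ point to a single vertex $w$, let $w$ point to $p_1,\dots,p_r$, and let these point to $y$. Add a latent root with children $w,p_1,\dots,p_r,y$. Each effect $m_{yp_i}$ is identifiable if and only if $k\ge r+1$. In the structural equation model on the same graph, $\Sigma_{PZ_y}$ has rank one.
\end{remark}

\subsection{The Statistical Cost of a Bottleneck}
The experiments of \citet{gs} suggested that recovering more coefficients requires proportionally more intermediate vertices. Remark~\ref{rem:one} shows that identifiability does not require this. The next result shows that accurate estimation does. We rescale the variables so that $C=I$, and write $\|\cdot\|$ for the Euclidean and operator norms.

\begin{theorem}[Bottleneck lower bound]\label{thm:cost}
Let $P_1\subseteq P$ and $Q\subseteq V\setminus P_1$ be nonempty. Suppose that $Q$ meets every directed path from $\An(Z_y)$ to $P_1$, including paths of length zero. Let $M+M^\top\preceq-2\alpha I$ and $\|M\|\le\beta$, where $0<\alpha<\beta$, and put
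\[
k=\Big\lfloor\frac{|P_1|-1}{|Q|}\Big\rfloor,\qquad \rho=\frac{\beta-\alpha}{\beta+\alpha}.
\]
\begin{enumerate}
\item[(i)] Some unit vector $v\in\R^P$ satisfies $\|v^\top\Sigma_{PZ_y}\|\le\rho^k/(2\alpha)$.
\item[(ii)] If $M$ is generic, there is a smooth curve $M_t$ of admissible matrices on $G^{2d+1}$, with $M_0$ having the same $A$ and $\Sigma_{OO}$ as $M$, for which the following holds. For every small $\eta>0$ and all estimators $\widehat m_n$ based on $n$ independent observed snapshots,
\[
\liminf_{n\to\infty}\ \sup_{|t|\le\eta}\ n\,\mathbb E_t\big\|\widehat m_n-(M_t)_{yP}\big\|^2\ \ge\ \frac{4\alpha^4}{\beta^2}\,\rho^{-2k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The covariance across the bottleneck solves a Sylvester equation whose right-hand side has rank at most $|Q|$. The singular values of such solutions decay geometrically \citep{penzl,bt}, which gives (i). By Lemma~\ref{lem:sub}, we can move row $y$ in the direction $v$ while the latent processes cancel the change in every confounded equation. The remaining change has exponentially small Fisher information.
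\end{proof}

Part (i) also offers an explanation for errors seen at the population level, since a system this ill-conditioned amplifies rounding errors even when it has full rank.

\section{Limits of the Characterization}

We ask whether Corollary~\ref{cor:direct} can be made graphical for all graphs, and whether the latent dimension in Theorem~\ref{thm:main}(iii) can be much smaller.

\emph{Edmonds' problem} is to decide whether a square matrix of affine forms with integer coefficients has a nonzero determinant polynomial \citep{edmonds}. Random substitution solves it in polynomial time \citep{lovasz}. A deterministic polynomial-time solution would imply new circuit lower bounds \citep{ki}.

\begin{theorem}[Complexity]\label{thm:edmonds}
Deciding from $(G,O,x,y)$ whether $m_{yx}$ is identifiable is polynomial-time equivalent to Edmonds' problem. In particular, it can be done in randomized polynomial time. Hardness holds already for graphs that are acyclic apart from self-loops and whose latent vertices are roots. On general graphs, it also holds for identifiability in fixed dimension.
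\end{theorem}

\begin{proof}[Proof sketch]
The matrix $J(\Sigma(M))$ is a Schur complement of a matrix that is affine in $M$. Conversely, latent confounders let us choose which equations of \eqref{eq:clean} are present, and one covariance entry can occur in many of them. This is enough to simulate any symbolic linear system.
\end{proof}

\begin{proposition}[The dimension bound has the right order]\label{prop:dim}
For every $d\ge7$ there is a graph $G$ on $d$ vertices with an observed edge $x\to y$ such that, for all $N\le(d-5)/2$, the coefficient $m_{yx}$ is identifiable in fixed dimension on $G^N$ but is not identifiable.
\end{proposition}

\begin{proof}
Take $d-3$ observed roots pointing to $x$, together with $x\to y$ and $x\to u\to y$, where $u$ is latent. Then $Z_y=\emptyset$, so $m_{yx}$ is not identifiable by Theorem~\ref{thm:iv}(i).

On $G^N$, each root $z$ has the known rate $s_z=-m_{zz}=c_{zz}/(2\Sigma_{zz})$. Equation \eqref{eq:lyap} gives
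\[
(s_zI-M_{LL})\Sigma_{Lz}=M_{Lx}\Sigma_{xz},\qquad (s_z-m_{yy})\Sigma_{yz}=m_{yx}\Sigma_{xz}+M_{yL}\Sigma_{Lz}.
\]
Multiplying the second equation by $\det(s_zI-M_{LL})$ and using the first yields $g(s_z)\Sigma_{yz}=f(s_z)\Sigma_{xz}$. Here $g$ is a monic polynomial of degree $N+1$, and $f(s)=m_{yx}s^N+\text{lower terms}$. Let $f_1,g_1$ come from another drift on $G^N$ with the same observed covariance. Generically the $s_z$ are distinct and $\Sigma_{xz}\ne0$, so $fg_1-f_1g$ has at least $2N+2$ zeros. Its degree is at most $2N+1$, so it vanishes. Its coefficient of $s^{2N+1}$ is the difference between the two values of $m_{yx}$.
\end{proof}

\section{Conclusion and Future Work}

When the dimension of the latent processes is unknown, the clean Lyapunov equations generically contain all equality information about causal effects. They reduce identification to linear algebra in every graph, and to bipartite matching in the instrumental setting. Bottlenecks affect precision but not identifiability.

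Three questions remain open. A small known bound on the latent dimension can identify further effects, as Proposition~\ref{prop:dim} shows, and we do not characterize them. Theorem~\ref{thm:main} does not describe the boundary of the identified set, which may determine signs or bounds. Finally, the reduction in Theorem~\ref{thm:edmonds} uses latent variables, so it says nothing against a graphical criterion for fully observed systems.

\appendix
\section{Proofs}

We begin with Theorem~\ref{thm:rank}, whose proof uses none of the other results.

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
A nonzero minor has a nonzero term in its Leibniz expansion, so $\rank\Sigma_{RS}\le\nu(R,S)$. For the converse, we may pass to subsets and assume $|R|=|S|=\nu(R,S)$.

The formula $\Sigma(M)=-(\mathcal L_M|_{\mathcal T})^{-1}C$ defines a rational function on the matrices supported on $G$, and it gives the stationary covariance when $M$ is stable. It therefore suffices to find one $M$, stable or not, for which $\mathcal L_M|_{\mathcal T}$ is invertible and $\det\Sigma(M)_{RS}\ne0$.

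\paragraph{Choice of the matching.}
Among the bijections $\pi:R\to S$ with $r\sim\pi(r)$ for all $r$, choose one with the most fixed points. The arcs $r\mapsto\pi(r)$ split $R\cup S$ into cycles inside $R\cap S$ and \emph{chains} $v_0,\dots,v_h$. A chain runs from $R\setminus S$ to $S\setminus R$, and its interior lies in $R\cap S$.

Since $v\sim v$ for all $v$, maximality forces every cycle to be a fixed point. It also forces $v_k\not\sim v_l$ on a chain whenever $l\ge k+2$. Otherwise we could map $v_k$ to $v_l$ and fix the vertices between them.

Let $\Pi$ be the set of unordered pairs of consecutive chain vertices. Choose $\lambda^0\in\R^V$ with nonzero entries as follows. Along each chain, the entries have a common absolute value and alternate in sign. All chains, and all vertices outside the chains, receive different absolute values. Then, for distinct $i\sim j$,
\begin{equation}\label{eq:res}
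\lambda^0_i\ne\lambda^0_j,\qquad\text{and}\qquad \lambda^0_i+\lambda^0_j=0\iff\{i,j\}\in\Pi .
\end{equation}

\paragraph{Diagonalization.}
Let $\mathcal U$ be the algebra of matrices $U$ with $U_{ij}=0$ unless $j\in\An(i)$. It contains the inverse of each of its invertible elements. Let $B$ range over matrices supported on $G$ with zero diagonal. For $(\lambda,B)$ near $(\lambda^0,0)$, consider the equation
\begin{equation}\label{eq:diag}
(\diag\mu+B)\,U=U\diag\lambda
\end{equation}
in $\mathcal U$. The unknowns are $\mu\in\R^V$ and a matrix $U\in\mathcal U$ with unit diagonal.

At $(\lambda^0,0)$ we have the solution $(\mu,U)=(\lambda^0,I)$. The derivative in the unknowns has diagonal entries $d\mu_i$ and off-diagonal entries $(\lambda_i^0-\lambda_j^0)\,dU_{ij}$. It is invertible by \eqref{eq:res}, since $j\in\An(i)$ implies $i\sim j$. So \eqref{eq:diag} has a locally unique analytic solution, with $U=I$ whenever $B=0$. Put
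\[
M=\diag\mu+B,\qquad W=U^{-1},\qquad \widehat C=WCW^\top .
\]
The map $X\mapsto UXU^\top$ is an automorphism of $\mathcal T$, and it conjugates $\mathcal L_{\diag\lambda}$ to $\mathcal L_M$. Hence, if $\lambda_i+\lambda_j\ne0$ for all $i\sim j$, then $\mathcal L_M|_{\mathcal T}$ is invertible and
\begin{equation}\label{eq:modal}
\Sigma(M)=UXU^\top,\qquad\text{where } X\in\mathcal T\text{ and }X_{ij}=-\frac{\widehat C_{ij}}{\lambda_i+\lambda_j}\ \text{ for }i\sim j .
\end{equation}

\paragraph{Approaching the resonance.}
Fix $\lambda_v=\lambda_v^0$ at the first vertex of each chain and at all vertices outside the chains. Determine the other entries of $\lambda$ from
\begin{equation}\label{eq:tune}
\lambda_i+\lambda_j=-\widehat C_{ij}(\lambda,B),\qquad\{i,j\}\in\Pi .
\end{equation}
At $B=0$ the right-hand side vanishes for all $\lambda$, so the Jacobian is triangular with unit diagonal. We obtain an analytic solution $\lambda(B)$ on a ball around $0$, with $\lambda(0)=\lambda^0$.

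We claim that $\widehat C_{ij}(\lambda(B),B)$ is not identically zero for $\{i,j\}\in\Pi$. Choose directed paths from a common ancestor $t$ to $i$ and to $j$, of minimal total length. They meet only at $t$. Let $G'$ consist of these paths and all self-loops. Give $B$ small nonzero entries on the two paths and zeros elsewhere.

Equation \eqref{eq:diag} can also be solved in the smaller algebra belonging to $G'$. By local uniqueness, $U$ and $W$ lie in that algebra. Its elements are triangular in a topological order of $G'$, so $\mu=\lambda$ and $W$ has unit diagonal. Row $i$ of $W$ is supported on the path from $t$ to $i$. For an edge $k\to l$ of this path, the $(i,k)$-entry of $WM=(\diag\lambda)W$ reads
\[
(\lambda_i-\lambda_k)W_{ik}=W_{il}B_{lk}.
\]
Going backward from $W_{ii}=1$ gives $W_{it}\ne0$. Likewise $W_{jt}\ne0$. The supports of rows $i$ and $j$ meet only at $t$, so $\widehat C_{ij}=W_{it}c_{tt}W_{jt}\ne0$. This proves the claim.

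\paragraph{The limit.}
The zero set of a nonzero analytic function on a ball is nowhere dense. So there is a sequence $B\to0$ along which all right-hand sides of \eqref{eq:tune} are nonzero. By \eqref{eq:res} and \eqref{eq:tune}, formula \eqref{eq:modal} applies to all but finitely many terms of this sequence, and $X_{ij}=1$ on $\Pi$. Moreover $U\to I$ and $\widehat C\to C$. Thus $\Sigma(M)$ converges to the matrix $\Sigma^*$ with diagonal entries $-c_{ii}/(2\lambda_i^0)\ne0$, ones on $\Pi$, and zeros elsewhere.

After reordering, $\Sigma^*_{RS}$ is block diagonal. A fixed point of $\pi$ contributes a nonzero scalar. A chain contributes the block with rows $v_0,\dots,v_{h-1}$ and columns $v_1,\dots,v_h$, which is lower triangular with unit diagonal. Hence $\det\Sigma^*_{RS}\ne0$, and so $\det\Sigma(M)_{RS}\ne0$ far enough along the sequence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sub}}

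\begin{proof}
There is nothing to prove if $L=\emptyset$, so assume $|O|\le d-1$. Identify each $u\in L$ with its first copy in $G^N$, and let $F$ be the set of all other copies. We construct $\widetilde M$ with
\[
\widetilde M_{VV}=M,\qquad \widetilde M_{VF}=0,\qquad \widetilde M_{FF}\text{ stable}.
\]
Any such matrix on $G^N$ is admissible, its covariance satisfies $\widetilde\Sigma_{VV}=\Sigma$, and $\Phi(\widetilde M)=\Phi(M)$.

Write $L'=L\cup F$ and $Y=-\widetilde M_{L'L'}^{-1}\widetilde M_{L'O}$, so that $K=\widetilde M_{OL'}Y$. Let $T_u=\{v\in V:v\sim u\}$. To a copy $f\in F$ of $u$ we attach the pair of rows
\[
(\widetilde\Sigma_{fV},\,Y_{fO})\in\R^{T_u}\times\R^{O_u},
\]
called its \emph{signature}. We first choose $\widetilde M$ so that, for each $u$, these signatures span $\R^{T_u}\times\R^{O_u}$.

\paragraph{Filters.}
A filter of rate $s>0$ is a copy $f$ of $u$ with drift $X_u-sX_f$. The $(V,f)$-block of the Lyapunov equation and the definition of $Y$ give
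\[
\widetilde\Sigma_{Vf}=\phi_u(s):=(sI-M)^{-1}\Sigma_{Vu},\qquad Y_{fO}=Y_{uO}/s .
\]
Apply Theorem~\ref{thm:rank} to $G$ with $d$ new children attached to $u$. Each new child is joined by a trek to every vertex of $T_u$, so their covariance with $T_u$ has generic rank $|T_u|$. The coefficients of the new edges only rescale the vectors $\phi_u(s)$. It follows that, for generic $M$, the vectors $\phi_u(s)$ with $s>0$ span $\R^{T_u}$.

Then the vectors $(\phi_u(s),1/s)$ span $\R^{T_u}\times\R$. Indeed, suppose that $\xi^\top\phi_u(s)+\zeta/s=0$ for all $s>0$. Since $M$ is invertible, $\phi_u(s)$ stays bounded as $s\to0$. Hence $\zeta=0$, and then $\xi=0$. So we can choose at most $d+1$ filters of $u$ whose signatures have a span containing $\R^{T_u}\times\{0\}$.

\paragraph{Relays.}
For each $j\in O$, take one more copy $u^j$ of every $u\in L$, with self-drift $-d$. Put coefficient $1$ on $j\to u^j$ whenever $j\to u\in E$, and on $w^j\to u^j$ whenever $w\to u\in E$ for distinct $w,u\in L$. These copies have no other inputs, and their drift block is stable by diagonal dominance. By the Neumann series, row $u^j$ of $Y$ is a positive multiple of $e_j^\top$ whenever $j\in O_u$.

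Filters and relays together span $\R^{T_u}\times\R^{O_u}$. We have used at most $1+(d+1)+(d-1)\le N$ copies of each latent vertex. The remaining copies are disconnected and given self-drift $-1$.

\paragraph{The perturbation.}
Let $\Psi\in\mathcal D$ and $K_1\in\mathcal K$. Regard $\Psi$ as a $V\times V$ matrix by padding it with zeros. By the definition of $\mathcal D$, we can write $\Psi=H+H^\top$, where the latent rows of $H$ vanish and row $i\in O$ is supported on $\bigcup_{u\in\Pa(i)\cap L}T_u$. Row $i$ of $K_1$ is supported on $\bigcup_{u\in\Pa(i)\cap L}O_u$. By the spanning property, there is a $V\times F$ matrix $\Gamma$, supported on the edges of $G^N$ from $F$ to $O$, with
\[
\Gamma\widetilde\Sigma_{FV}=H,\qquad \Gamma_{OF}Y_{FO}=K_1 .
\]
Replace the zero block $\widetilde M_{VF}$ by $t\Gamma$, and let a dot denote the derivative at $t=0$. Neither $A$ nor $Y$ changes, so $\dot A=0$ and $\dot K=K_1$. Differentiating the $(V,V)$-block of the Lyapunov equation gives $\mathcal L_M(\dot\Sigma_{VV})+\Psi=0$. Differentiating the definition of $\Omega$ then gives
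\[
\dot\Omega=\Theta_M(\Psi):=\Psi-M_{OL}(\mathcal L_M^{-1}\Psi)_{LO}-(\mathcal L_M^{-1}\Psi)_{OL}M_{OL}^\top .
\]
Confounded pairs are joined by treks, so $\Psi$ and $\mathcal L_M^{-1}\Psi$ lie in $\mathcal T$. Therefore $\Theta_M$ is a linear map from $\mathcal D$ to itself. It depends only on $M$, is rational in $M$, and is the identity at $M=-I$. So it is invertible for generic $M$.

The image of the derivative of $\Phi$ thus contains $\{0\}\times\mathcal D\times\mathcal K$. The entries of $A$ are themselves free parameters, so the derivative is surjective.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
If $w$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, then \eqref{eq:lyap} gives $2\lambda\,w^\top Mw=-1$. Hence
\begin{equation}\label{eq:eig}
\frac1{2\beta}I\preceq\Sigma\preceq\frac1{2\alpha}I .
\end{equation}

\paragraph{Decay across the bottleneck.}
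Let $Z=\An(Z_y)$. Let $W$ be the set of vertices that have a directed path to $P_1$ containing no vertex of $Q$. Then $P_1\subseteq W$, the set $W$ is disjoint from $Z$ and $Q$, and all parents of $W$ lie in $W\cup Q$. With $X=\Sigma_{WZ}$, $D_1=M_{WW}$ and $D_2=M_{ZZ}$, the $(W,Z)$-block of \eqref{eq:lyap} is
\[
D_1X+XD_2^\top=-M_{WQ}\Sigma_{QZ}.
\]
Put $S_i=(\beta I-D_i)^{-1}(\beta I+D_i)$. The identity
\[
(\beta I-D_1)X(\beta I-D_2)^\top-(\beta I+D_1)X(\beta I+D_2)^\top=-2\beta(D_1X+XD_2^\top)
\]
shows that $X-S_1XS_2^\top$ has rank at most $|Q|$. By telescoping, $X-S_1^kX(S_2^k)^\top$ has rank at most $k|Q|<|P_1|$. So its left kernel contains a unit vector $v$ supported on $P_1$.

Each $D_i$ inherits the two bounds on $M$. For a unit vector $w$, we have $\|(\beta I\pm D_i)w\|^2=a\mp b$, where
\[
a=\beta^2+\|D_iw\|^2\le2\beta^2,\qquad b=-2\beta\,w^\top D_iw\ge2\alpha\beta .
\]
Thus $(a-b)/(a+b)\le\rho$. The two factors of $S_i$ commute, so $\|S_i\|^2\le\rho$. With \eqref{eq:eig},
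\[
\sigma:=\|v^\top\Sigma_{PZ_y}\|\le\|v^\top X\|=\|v^\top S_1^kX(S_2^k)^\top\|\le\frac{\rho^k}{2\alpha}.
\]
This proves (i).

\paragraph{The curve.}
Let $\Delta=e_yv^\top$, and write $\mathcal L_\Delta(\Sigma_{OO})=\Xi+\Xi'$, where $\Xi\in\mathcal D$ and $\Xi'$ is supported on clean pairs. The nonzero entries of $\Xi'$ lie on the pairs $\{y,z\}$ with $z\in Z_y$, so its Frobenius norm is $\|\Xi'\|_F=\sqrt2\,\sigma$. By Lemma~\ref{lem:sub}, there is a smooth curve with $M_0=\widetilde M$ and
\[
\Phi(M_t)=(A+t\Delta,\ \Omega-t\Xi,\ K).
\]
Differentiating \eqref{eq:marg} at $t=0$ gives $\mathcal L_A(\dot\Sigma_{OO})=-\Xi'$. For symmetric $S$, we have $\operatorname{tr}(S\mathcal L_A(S))\le-2\alpha\|S\|_F^2$. Therefore $\|\dot\Sigma_{OO}\|_F\le\sigma/(\sqrt2\,\alpha)$.

\paragraph{The information bound.}
Let $\iota(t)$ be the Fisher information of one observed snapshot along the curve. It is continuous in $t$, and by \eqref{eq:eig},
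\[
\iota(0)=\tfrac12\big\|\Sigma_{OO}^{-1/2}\dot\Sigma_{OO}\Sigma_{OO}^{-1/2}\big\|_F^2\le\frac{\beta^2\sigma^2}{\alpha^2}\le\frac{\beta^2\rho^{2k}}{4\alpha^4}.
\]
An estimator $\widehat m_n$ yields the estimator $\widehat t=v^\top(\widehat m_n-m_{yP})$ of $t$, with $|\widehat t-t|\le\|\widehat m_n-(M_t)_{yP}\|$. For $0<\eta'\le\eta$, the van Trees inequality \citep{gl}, with the squared-cosine prior on $[-\eta',\eta']$, gives
\[
\sup_{|t|\le\eta'}\mathbb E_t(\widehat t-t)^2\ \ge\ \Big(n\sup_{|t|\le\eta'}\iota(t)+\pi^2/\eta'^2\Big)^{-1}.
\]
Multiplying by $n$, letting $n\to\infty$, and then letting $\eta'\to0$ proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edmonds}}

\begin{proof}
Rescaling the variables does not affect identifiability, so assume $C=I$.

\paragraph{Reduction to Edmonds' problem.}
By Corollary~\ref{cor:direct}, we must compute the generic rank of $J(\Sigma)$ with and without one column. Each column is an integer matrix applied to
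\[
\operatorname{vec}\Sigma=-(I\otimes M+M\otimes I)^{-1}\operatorname{vec}I .
\]
So each of the two matrices has the form $B_1D^{-1}B_2$. Here $B_1$ and $B_2$ are integer matrices, and $D$ is block diagonal with one copy of $I\otimes M+M\otimes I$ per column. Its rank equals the rank of $\left(\begin{smallmatrix}D&B_2\\B_1&0\end{smallmatrix}\right)$ minus the order of $D$. This block matrix has polynomial size and is affine in $M$.

Finally, pad such a matrix with zeros to make it square, of order $h$. It has rank at least $r$ exactly when bordering it with $h-r$ rows and columns of new indeterminates makes it nonsingular.

\paragraph{A normal form for symbolic systems.}
Conversely, let $T(\xi)$ be an instance of Edmonds' problem. With new indeterminates $\xi'_l$, consider the homogeneous system
\[
T(\xi)\,t=0,\qquad t_*=\sum_l\xi'_l\,t_l .
\]
It forces $t_*=0$ if and only if $T$ is nonsingular. Rename all indeterminates $\xi_1,\dots,\xi_m$. Introduce an unknown for each intermediate sum and product, forming integer multiples by repeated doubling. We obtain an equivalent system of polynomial size. Each of its equations either sets a signed sum of at most three unknowns to zero, or has the form $\xi_kt-t'=0$.

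Replace each unknown $t$ by six unknowns $t^1,\dots,t^6$, called \emph{wires}, with \emph{colors} $1,2,3,1,2,3$. Impose $t^l+t^{l+1}=0$ for $l\le5$, and identify $t$ with $t^1$. Both $t$ and $-t$ are now available in every color. So every equation can be written as a \emph{gate} $g$, which has a nonempty color set $F_g\subseteq\{1,2,3\}$ and one wire $w(g,p)$ of color $p$ for each $p\in F_g$. The gates have the following types:
\begin{equation}\label{eq:gates}
\text{type }0:\ \sum_{p\in F_g}t_{w(g,p)}=0,\qquad\qquad \text{type }k\ge1:\ \xi_k\,t_{w(g,1)}+t_{w(g,2)}=0 .
\end{equation}
Let $w_*$ be the first wire of $t_*$.

\paragraph{The graph.}
Create one observed vertex for each wire and each gate, and observed \emph{anchors} $h_0,\dots,h_m$. Call all of these \emph{sinks}. Declare each gate \emph{linked} to its wires and to the anchor of its type. Assign sets $F_i\subseteq S_i\subseteq\{0,1,2,3\}$ to the sinks as follows:
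\[
\begin{array}{l|ll}
 & F_i & S_i\\\hline
\text{wire of color }p & \{0\} & \{0,p\}\\
\text{gate }g & F_g & F_g\cup\{0\}\\
\text{anchor} & \emptyset & \{1,2,3\}
\end{array}
\]
Besides self-loops, add the following vertices and edges.
\begin{itemize}
\item For $p=0,\dots,3$, add a latent root $u_p$ and an observed child $b_p$ of $u_p$.
\item For each sink $i$, add observed vertices $z_i,z_i',a_i$ and the edges $z_i\to a_i$, $z_i'\to a_i$ and $a_i\to i$. Add $u_p\to a_i$ for $p\in S_i$, and $b_p\to i$ for $p\in F_i$.
\item For each pair of sinks $\{i,j\}$ that is not linked, including $i=j$, add a latent root with children $i$ and $j$.
\end{itemize}
This graph is acyclic apart from self-loops, and its latent vertices are roots.

\paragraph{Its clean equations.}
A pair of sinks is clean exactly when it is linked. If $b_p$ or $a_i$ has a trek to a sink $j$, then one of its latent parents is an ancestor of $j$, so the pair is confounded. The only sink with a trek to $z_i$ or $z_i'$ is $i$. Hence the nontrivial equations in \eqref{eq:clean} that contain a sink belong to the linked pairs and to the clean pairs $\{i,z_i\}$ and $\{i,z_i'\}$.

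The clean pairs $\{z_i,z_i\}$ and $\{z_i',z_i'\}$ force the rows $z_i$ and $z'_i$ of $\Delta$ to vanish. The pairs $\{i,z_i\}$ and $\{i,z_i'\}$ then give
\[
(\delta_{ii},\delta_{ia_i})\,\Sigma_{\{i,a_i\},\{z_i,z_i'\}}=0 .
\]
By Theorem~\ref{thm:rank}, generically $\delta_{ii}=\delta_{ia_i}=0$.

Abbreviate $\delta_{i,p}=\delta_{ib_p}$ and $\sigma_{p,i}=\Sigma_{b_pi}$. Generically $\sigma_{p,i}\ne0$ exactly when $p\in S_i$. For a gate $g$ of type $k$, the linked pairs give
\begin{equation}\label{eq:links}
\delta_{g,p}\,\sigma_{p,w(g,p)}+\delta_{w(g,p),0}\,\sigma_{0,g}=0\quad(p\in F_g),\qquad\qquad\sum_{p\in F_g}\delta_{g,p}\,\sigma_{p,h_k}=0 .
\end{equation}
Conversely, every solution of \eqref{eq:links}, extended by zeros, solves \eqref{eq:clean}.

For a wire $w$ of color $p$, put $t_w=\delta_{w,0}\,\sigma_{p,h_0}/\sigma_{p,w}$. Eliminating the $\delta_{g,p}$ from \eqref{eq:links} leaves, for each gate $g$ of type $k$,
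\[
\sum_{p\in F_g}\frac{\sigma_{p,h_k}}{\sigma_{p,h_0}}\;t_{w(g,p)}=0 .
\]
This is the system \eqref{eq:gates} with
\[
\xi_k=\frac{\sigma_{1,h_k}\,\sigma_{2,h_0}}{\sigma_{1,h_0}\,\sigma_{2,h_k}} .
\]
Each $\xi_k$ is proportional to the drift coefficient of $u_1\to a_{h_k}$, and no other $\xi_l$ depends on that coefficient. So $\xi_1,\dots,\xi_m$ are algebraically independent functions of $M$. By Corollary~\ref{cor:direct}, the coefficient of $b_0\to w_*$ is identifiable if and only if $T$ is nonsingular.

\paragraph{Fixed dimension.}
The same computation applies to $G^{2d+1}$, which has polynomial size and the same clean pairs. The $\xi_k$ remain algebraically independent, because they are so on the submodel in which the extra copies are disconnected. By Theorem~\ref{thm:main}(iii), the coefficient of $b_0\to w_*$ is identifiable in fixed dimension on $G^{2d+1}$ if and only if $T$ is nonsingular.
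\end{proof}

\end{document}
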